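\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\FF}{{}_1F_1}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bUps}{\boldsymbol{\Upsilon}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bThe}{\boldsymbol{\Theta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Outage Formula for $2\times2$ MIMO-MRC in Transmit-Correlated
Rank-$1$ Rician Fading:\\ A Proof from the Scalar Rice Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the maximum eigenvalue of a $2\times2$ complex non-central
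Wishart matrix with two degrees of freedom, positive definite covariance and
rank-$1$ mean. Dharmawansa, Kahatapitiya, Atapattu and Tellambura expressed
its cumulative distribution function (c.d.f.) as a series of confluent
hypergeometric functions. We give a short and complete proof of their formula,
after correcting a misprint that interchanges two coefficients. The proof
multiplies four scalar Rice densities and integrates. It uses no Wishart
density, hypergeometric function of matrix argument, zonal polynomial or
matrix integral. It also bounds the truncation error of the series by a
Poisson tail, uniformly in the threshold. The bound applies to the outage
probability of $2\times2$ multiple-input multiple-output
maximum-ratio-combining (MIMO-MRC) in transmit-correlated Rician fading with a
rank-$1$ line-of-sight (LoS) component.
\end{abstract}

\section{Introduction}

Links with two antennas at each end are the smallest multiple-input
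multiple-output (MIMO) systems, and they are widely deployed. When both ends
know the channel, beamforming with maximum-ratio-combining (MRC) gives a
signal-to-noise ratio (SNR) proportional to the maximum eigenvalue of the
channel Gram matrix. The outage probability is therefore a value of the
cumulative distribution function (c.d.f.) of that eigenvalue.

This c.d.f.\ is known for uncorrelated Rayleigh fading \cite{dighe},
uncorrelated Rician fading \cite{kang} and double-correlated Rayleigh fading
\cite{mckay}. When a mean and a correlation are both present, the joint
eigenvalue density involves invariant polynomials of two matrix arguments
\cite{ratnarajah} and is hard to integrate. For $2\times2$ Gram matrices with
rank-$1$ mean, we know of two derivations that avoid these polynomials. In
\cite{dm}, the c.d.f.\ is obtained for arbitrary degrees of freedom as a
series whose terms are defined through a recursion on derivatives. In
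\cite[Theorem~1]{dkat}, the terms are given explicitly for two degrees of
freedom. The latter theorem is our subject.

Both derivations start from James's non-central Wishart density \cite{james}.
They expand its hypergeometric function of matrix argument in zonal
polynomials, specialize these to a rank-$1$ argument, and arrive at integrals
over the matrix interval $\mathbf 0\prec\mathbf Y\prec\mathbf I_2$. In
\cite{dkat}, each such integral is split into two four-dimensional integrals,
whose evaluation is omitted for lack of space.

Here we prove the theorem from the scalar Rice density alone. In the
eigenbasis of the covariance, the two columns of the channel are independent,
and both means lie along one line-of-sight (LoS) direction. We resolve the
first column along the LoS direction, and the second column along the first.
The four resulting powers determine the eigenvalues, and their joint density
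is a product of four Rice densities. Integrating this product gives the
formula of \cite{dkat} term by term, with no additional hypothesis. The
calculation identifies a misprint in two of the published coefficients, and it
gives a bound on the error made by truncating the series.

Resolving each Gaussian vector along its predecessors is the idea of
Bartlett's decomposition \cite{bartlett}. The closest use of it that we know
is by Siriteanu, Kuriki, Richards and Takemura \cite{skrt}. For a real
Gaussian matrix with rank-$1$ mean, they condition on the angle between the
mean direction and the span of all columns but one, and obtain the law of a
scalar Schur complement as a chi-square mixture. We condition on the same kind
of angle, but keep the joint law of both column norms and the angle between
the columns. Two elementary steps are retained from \cite[Appendix~A]{dkat}:
describing the event by principal minors, and dividing it according to the
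trace. That division is what defines the two parts of the formula.

Our notation is as follows. We write $(\cdot)^\dagger$, $(\cdot)^T$ and
$(\cdot)^*$ for the conjugate transpose, transpose and conjugate, $\tr(\cdot)$
for the trace, and $\|\cdot\|$ for the Euclidean norm. The relation
$\mathbf A\succ\mathbf B$ means that $\mathbf A-\mathbf B$ is positive
definite. The complex Gaussian law with density $(s/\pi)e^{-s|\xi-m|^2}$ is
$\mathcal{CN}(m,1/s)$. Finally, $0^0=1$ and
$\FF(a;b;z)=\sum_{n\ge0}(a)_nz^n/((b)_n\,n!)$, where
$(a)_n=a(a+1)\cdots(a+n-1)$.

\section{CDF of the Maximum Eigenvalue}

We first fix the model and find the joint density of three scalars that
determine the eigenvalues. We then integrate this density to obtain the c.d.f.

\begin{definition}\label{def}
Let $\bUps,\bPsi\in\mathbb C^{2\times2}$ with $\bPsi\succ\mathbf 0$. We write
$\mathbf X\sim\mathcal{CN}_{2,2}(\bUps,\mathbf I_2\otimes\bPsi)$ if
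$\mathbf X=\bUps+\mathbf G\bPsi^{1/2}$, where $\mathbf G$ has independent
$\mathcal{CN}(0,1)$ entries. The matrix $\mathbf W=\mathbf X^\dagger\mathbf X$
is called non-central Wishart, with non-centrality parameter
$\bThe=\bPsi^{-1}\bUps^\dagger\bUps$. Its maximum eigenvalue is denoted by
$\lambda_{\max}$.
\end{definition}

Let $\bUps$ have rank one. We use the parameters of \cite{dkat}, namely
\begin{equation}\label{param}
\bPsi=\bU\bSig^{-1}\bU^\dagger,\qquad
\bSig=\operatorname{diag}\{\sigma_1,\sigma_2\},\qquad
\bSig\bU^\dagger\bUps^\dagger\bUps\bU\bSig=\mu\bal\bal^\dagger,\qquad
\eta=\tr(\bThe),
\end{equation}
where $\bU$ is unitary and $\bal=(\alpha_{11}\;\,\alpha_{12})^T$ is a unit
vector. Taking traces gives $\mu=\tr(\bThe\bPsi^{-1})$ and
$\eta=\mu\bal^\dagger\bSig^{-1}\bal$. The third relation in \eqref{param} says
that $\bUps\bU\bSig=\sqrt\mu\,\be\bal^\dagger$ for a unit vector $\be$, which
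we call the LoS direction.

Fix $x>0$, and let $\bz_1,\bz_2$ be the columns of
\[
\mathbf Z=x^{-1/2}\mathbf X\bU
=x^{-1/2}\bigl(\sqrt\mu\,\be\bal^\dagger\bSig^{-1}
+\mathbf G\bU\bSig^{-1/2}\bigr).
\]
Since $\mathbf G\bU$ has the same law as $\mathbf G$, these columns are
independent Gaussian vectors. The column $\bz_r$ has mean $m_r\be$, with
$m_r=\sqrt{\mu/x}\,\alpha_{1r}^*/\sigma_r$, and covariance
$s_r^{-1}\mathbf I_2$, with $s_r=x\sigma_r$. We put
\begin{equation}\label{theta}
\theta_r=s_r^2|m_r|^2=x\mu|\alpha_{1r}|^2,\qquad
\eta_r=s_r|m_r|^2,\qquad C=(s_1s_2)^2e^{-\eta},
\end{equation}
and note that $\eta_1+\eta_2=\eta$.

The only density we need is Rice's. If $\xi\sim\mathcal{CN}(m,1/s)$, then the
power $y=|\xi|^2$ has density
\begin{equation}\label{rice}
s\,e^{-s|m|^2-sy}\sum_{n=0}^\infty\frac{(s^2|m|^2y)^n}{(n!)^2},\qquad y>0.
\end{equation}
Indeed, $e^{-s|\xi-m|^2}=e^{-s|m|^2-sy}\,\bigl|\sum_n(sm^*\xi)^n/n!\bigr|^2$,
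and the cross terms vanish on averaging over the phase of $\xi$.

\begin{lemma}\label{lem}
The variables $u=\|\bz_1\|^2$, $v=\|\bz_2\|^2$ and
$\tau=|\bz_1^\dagger\bz_2|^2/(uv)$ have the joint density
\begin{equation}\label{joint}
Ce^{-s_1u-s_2v}\sum_{c,d\ge0}\ \sum_{p=0}^{\min(c,d)}
\frac{\theta_1^c\,\theta_2^d\,u^{c+1}v^{d+1}\tau^p}
{(c+d+1)!\,(p!)^2\,(c-p)!\,(d-p)!},\qquad u,v>0,\quad 0<\tau<1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=|\be^\dagger\bz_1|^2/u$. In an orthonormal basis beginning with
$\be$, the coordinates of $\bz_1$ are independent Gaussians of variance
$1/s_1$. Their powers are $u\beta$ and $u(1-\beta)$, and their means have
squared moduli $|m_1|^2$ and $0$.

Now condition on $\bz_1$. In an orthonormal basis beginning with
$\bz_1/\|\bz_1\|$, the coordinates of $\bz_2$ are independent Gaussians of
variance $1/s_2$. Their powers are $v\tau$ and $v(1-\tau)$, and their means
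have squared moduli $|m_2|^2\beta$ and $|m_2|^2(1-\beta)$. In particular, the
conditional law of these powers depends on $\bz_1$ only through $\beta$.

The density of $(u,\beta,v,\tau)$ is therefore the product of four densities
\eqref{rice} and the Jacobian $uv$:
\begin{equation}\label{four}
C\,uv\,e^{-s_1u-s_2v}\sum_{c,i,h\ge0}
\frac{(\theta_1u\beta)^c\,(\theta_2v\beta\tau)^i\,
\bigl(\theta_2v(1-\beta)(1-\tau)\bigr)^h}{(c!\,i!\,h!)^2}.
\end{equation}
Put $d=i+h$ and integrate out $\beta$, using
$\int_0^1\beta^{c+i}(1-\beta)^h\dd\beta=(c+i)!\,h!/(c+d+1)!$. All terms are
non-negative, so this can be done termwise. The sum in \eqref{four} becomes
\[
\sum_{c,d\ge0}\frac{(\theta_1u)^c(\theta_2v)^d}{c!\,d!\,(c+d+1)!}
\sum_{i=0}^d\binom{c+i}{c}\binom di\tau^i(1-\tau)^{d-i}.
\]
The inner sum is the coefficient of $t^c$ in
$(1+t)^c\bigl(1-\tau+\tau(1+t)\bigr)^d=(1+t)^c(1+\tau t)^d$. Hence it equals
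$\sum_p\binom cp\binom dp\tau^p$, which gives \eqref{joint}.
\end{proof}

\subsection{From the Joint Density to the Cumulative Distribution Function}

We have $\lambda_{\max}\le x$ exactly when
$\mathbf I_2-\mathbf Z^\dagger\mathbf Z$ is positive semi-definite, that is,
when $u,v\le1$ and $uv\tau\le(1-u)(1-v)$. As $\tau\le1$ always, the last
condition reads
\[
\tau\le\frac{\rho}{uv},\qquad\text{where}\quad\rho=\min\{uv,\,(1-u)(1-v)\}.
\]
Integrating the non-negative terms of \eqref{joint} over this range of $\tau$
replaces $u^{c+1}v^{d+1}\tau^p$ by $u^{c-p}v^{d-p}\rho^{p+1}/(p+1)$. Set
$k=c+d$ and $j=d-p$, so that $c=k-p-j$ and the condition $p\le\min(c,d)$
becomes $0\le j\le k-2p$. By \eqref{theta}, the c.d.f.\ of $\lambda_{\max}$ is
\begin{equation}\label{square}
F_{\lambda_{\max}}(x)=C\sum_{k=0}^\infty\frac{(x\mu)^k}{(k+1)!}
\sum_{p=0}^{\lfloor k/2\rfloor}\sum_{j=0}^{k-2p}
\frac{|\alpha_{11}|^{2c}|\alpha_{12}|^{2(p+j)}}{j!\,p!\,(p+1)!\,(c-p)!}
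\int_0^1\!\!\int_0^1u^{c-p}v^j\rho^{p+1}e^{-s_1u-s_2v}\dd u\dd v.
\end{equation}
On either side of the line $u+v=1$, the integrand is a polynomial times an
exponential. Writing out the two integrals gives the theorem of \cite{dkat}.

\begin{theorem}[Dharmawansa, Kahatapitiya, Atapattu and Tellambura]\label{thm}
Let $\mathbf X\sim\mathcal{CN}_{2,2}(\bUps,\mathbf I_2\otimes\bPsi)$, where
$\bPsi\succ\mathbf 0$ and $\bUps$ has rank one. With the parameters
\eqref{param}, the maximum eigenvalue of $\mathbf X^\dagger\mathbf X$
satisfies, for every $x>0$,
\begin{equation}\label{cdf}
F_{\lambda_{\max}}(x)=(\sigma_1\sigma_2)^2x^4e^{-\sigma_1x-\eta}
\sum_{k=0}^\infty\frac{(x\mu)^k}{(k+1)!}
\bigl[\mathcal I_k(x)+\mathcal J_k(x)\bigr].
\end{equation}
Here, with $c=k-p-j$,
\begin{align*}
\mathcal I_k(x)=\sum_{p=0}^{\lfloor k/2\rfloor}\sum_{j=0}^{k-2p}
&\frac{a_1\,(j+p+1)!}{(x\sigma_2)^{j+p+2}}
\Biggl[\frac{\FF(1;c+3;x\sigma_1)}{c+2}\\
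&-\sum_{i=0}^{j+p+1}\frac{(c+1)!\,(x\sigma_2)^i}{(c+i+2)!}\,
\FF\bigl(i+1;c+i+3;x(\sigma_1-\sigma_2)\bigr)\Biggr],\\
\mathcal J_k(x)=\sum_{p=0}^{\lfloor k/2\rfloor}\sum_{j=0}^{k-2p}
&\Biggl[a_2\,e^{-x\sigma_2}\,\FF(p+2;c+3;x\sigma_1)\,
\FF(p+2;j+p+3;x\sigma_2)\\
&+\sum_{l=0}^{p+1}\sum_{q=0}^{j+l}\frac{a_3(l,q)}{(x\sigma_2)^{j+l+1-q}}\,
\FF\bigl(p+q+2;c+q+3;x(\sigma_1-\sigma_2)\bigr)\\
&-\sum_{l=0}^{p+1}\frac{a_4(l)}{(x\sigma_2)^{j+l+1}}\,
\FF(p+2;c+3;x\sigma_1)\Biggr].
\end{align*}
The coefficients, whose dependence on $(k,p,j)$ is suppressed, are given in
terms of $A=|\alpha_{11}|^{2c}|\alpha_{12}|^{2(p+j)}$ by
\begin{align*}
a_1&=\frac{A}{j!\,p!\,(p+1)!\,(c-p)!},&
a_3(l,q)&=\frac{(-1)^l(j+l)!\,(p+q+1)!\,A}
{j!\,l!\,p!\,q!\,(p+1-l)!\,(c+q+2)!},\\
a_2&=\frac{(p+1)A}{(j+p+2)!\,(c+2)!},&
a_4(l)&=\frac{(-1)^l(p+1)(j+l)!\,A}{j!\,l!\,(p+1-l)!\,(c+2)!}.
\end{align*}
\end{theorem}

\begin{proof}
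It remains only to evaluate the integral in \eqref{square}, which is done in
Appendix~\ref{app}.
\end{proof}

In the arXiv text of \cite{dkat}, the right-hand sides defining $a_3$ and
$a_4$ are interchanged. This is evidently a misprint, because the expression
printed for $a_4$ contains the index $q$, which is undefined where $a_4$ is
used. Apart from this correction, \eqref{cdf} is the formula stated there. The
cases $\sigma_1=\sigma_2$ and $\alpha_{11}\alpha_{12}=0$ need no separate
treatment.

As a check, take $\bPsi=\mathbf I_2$ and let $\bUps\to\mathbf 0$. Only the
term $k=0$ of \eqref{square} survives. Integrating along the lines on which
$u+v$ is constant gives
\[
\frac{x^4}{6}\int_0^1y^3\bigl(e^{-xy}+e^{-x(2-y)}\bigr)\dd y
=1-(x^2+2)e^{-x}+e^{-2x},
\]
which is the known c.d.f.\ for uncorrelated $2\times2$ Rayleigh fading
\cite{dighe,kang}.

\section{Performance of $2\times2$ MIMO Beamforming}

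We now apply the proof to the numerical evaluation of outage. As in
\cite{dkat}, let the channel be
\begin{equation}\label{channel}
\mathbf H=\sqrt{\frac K{K+1}}\,\bar{\mathbf H}
+\sqrt{\frac1{K+1}}\,\mathbf G\mathbf T^{1/2},
\end{equation}
with Rician factor $K>0$, rank-$1$ LoS matrix $\bar{\mathbf H}$ and transmit
correlation $\mathbf T\succ\mathbf 0$. At transmit SNR $\bar\gamma$, a unit
beamforming vector $\mathbf w$ followed by MRC gives the SNR
$\bar\gamma\|\mathbf H\mathbf w\|^2$. Its maximum over $\mathbf w$ is
$\gamma=\bar\gamma\lambda_{\max}$, where $\lambda_{\max}$ is the maximum
eigenvalue of $\mathbf H^\dagger\mathbf H$.

\subsection{Outage Probability}

The channel \eqref{channel} is the case
$\bUps=\sqrt{K/(K+1)}\,\bar{\mathbf H}$, $\bPsi=\mathbf T/(K+1)$ of
Definition~\ref{def}. For a threshold $\gamma_{\rm th}>0$, Theorem~\ref{thm}
thus recovers the outage expression of \cite{dkat},
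\[
P_{\rm out}=\Pr\{\gamma<\gamma_{\rm th}\}
=F_{\lambda_{\max}}(\gamma_{\rm th}/\bar\gamma),
\]
in which $\eta=K\tr(\mathbf T^{-1}\bar{\mathbf H}^\dagger\bar{\mathbf H})$ and
$\mu=K(K+1)\tr(\mathbf T^{-2}\bar{\mathbf H}^\dagger\bar{\mathbf H})$.

\subsection{The Effect of $K$ on Truncation}

Fast convergence of \eqref{cdf} was observed numerically in \cite{dkat}. The
product form \eqref{four} gives a bound that holds at every threshold.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm}, let $F_L(x)$ be the right-hand side
of \eqref{cdf} restricted to $k\le L$. Then, for every integer $L\ge0$ and
every $x>0$,
\[
0\le F_{\lambda_{\max}}(x)-F_L(x)\le e^{-\eta}\sum_{k>L}\frac{\eta^k}{k!}.
\]
\end{proposition}

\begin{proof}
Write $\pi_n(a)=e^{-a}a^n/n!$, and recall that
$\sum_{i+h=n}\pi_i(a)\pi_h(b)=\pi_n(a+b)$. The $n$th term of \eqref{rice} has
integral $\pi_n(s|m|^2)$. Consider the terms of \eqref{four} with given $c$
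and $d=i+h$. For fixed $\beta$, the factors coming from $\bz_2$ integrate over
$(v,\tau)$ to
$\sum_{i+h=d}\pi_i(\eta_2\beta)\,\pi_h(\eta_2(1-\beta))=\pi_d(\eta_2)$. Those
coming from $\bz_1$ then integrate over $(u,\beta)$ to $\pi_c(\eta_1)$. So the
terms with $c+d=k$ have total integral $\pi_k(\eta)$. The $k$th term of
\eqref{cdf}, including its prefactor, is their integral over the event
$\lambda_{\max}\le x$, and therefore lies in $[0,\pi_k(\eta)]$.
\end{proof}

By Chebyshev's inequality, any $L\ge\eta+\sqrt{\eta/\varepsilon}$ gives the
whole outage curve with absolute error at most $\varepsilon>0$. For fixed
$\mathbf T$, $\bar{\mathbf H}$ and $\varepsilon$, the number of terms required
thus grows at most linearly in $K$.

\section{Conclusion}

For a $2\times2$ complex Gaussian matrix with one-sided positive definite
correlation and rank-$1$ mean, we have derived the maximum-eigenvalue formula
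of \cite{dkat} from the scalar Rice density. The key step is to resolve the
first column along the LoS direction and the second column along the first.
One beta integral and the binomial theorem then take the place of the Wishart
density and its zonal expansion. The same argument bounds each term of the
series by a Poisson probability, which controls the truncation error in outage
calculations.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app}

For integers $a,b\ge0$ and real $z$, expanding $e^{zw}$ and using the beta
integral gives Euler's formula
\begin{equation}\label{M}
M(a,b;z):=\int_0^1w^a(1-w)^be^{zw}\dd w
=\frac{a!\,b!}{(a+b+1)!}\,\FF(a+1;a+b+2;z).
\end{equation}
For an integer $n\ge0$, integration by parts gives
$\int_0^wv^ne^{-s_2v}\dd v
=n!\,s_2^{-n-1}\bigl[1-e^{-s_2w}\sum_{q=0}^n(s_2w)^q/q!\bigr]$. Hence
\begin{align}
N(a,b,n)&:=\iint_{0<v<w<1}w^a(1-w)^bv^ne^{s_1w-s_2v}\dd v\dd w\nonumber\\
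&\phantom{:}=\frac{n!}{s_2^{n+1}}\Biggl[M(a,b;s_1)
-\sum_{q=0}^n\frac{s_2^q}{q!}\,M(a+q,b;s_1-s_2)\Biggr].\label{N}
\end{align}

In \eqref{square}, the coefficient in front of the integral is $a_1$.
Substitute $w=1-u$, so that $e^{-s_1u-s_2v}=e^{-s_1}e^{s_1w-s_2v}$. The
constant $Ce^{-s_1}$ is the prefactor in \eqref{cdf}. What is left is the
integral of $a_1(1-w)^{c-p}v^j\rho^{p+1}e^{s_1w-s_2v}$ over the unit square.

On the triangle $v<w$ we have $\rho=(1-w)v$, so the contribution is
$a_1N(0,c+1,j+p+1)$. By \eqref{M},
\[
\frac{M(q,c+1;z)}{q!}=\frac{(c+1)!}{(c+q+2)!}\,\FF(q+1;c+q+3;z).
\]
Inserting this in \eqref{N} gives the $(p,j)$ summand of $\mathcal I_k(x)$.

On the triangle $v>w$ we have $\rho=w(1-v)$, so the integrand is
$a_1w^{p+1}(1-w)^{c-p}v^j(1-v)^{p+1}e^{s_1w-s_2v}$. Integrate this expression
over the whole square, where it factorizes, and subtract its integral over
$v<w$, expanding $(1-v)^{p+1}$. The contribution is
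\begin{equation}\label{J}
a_1M(p+1,c-p;s_1)\,e^{-s_2}M(p+1,j;s_2)
-a_1\sum_{l=0}^{p+1}(-1)^l\binom{p+1}{l}N(p+1,c-p,j+l).
\end{equation}
By \eqref{M},
\[
M(p+1+q,c-p;z)=b_q\;\FF(p+q+2;c+q+3;z),\qquad
b_q=\frac{(p+q+1)!\,(c-p)!}{(c+q+2)!}.
\]
Inserting \eqref{M} and \eqref{N} in \eqref{J} therefore gives the three parts
of the $(p,j)$ summand of $\mathcal J_k(x)$, with respective coefficients
\[
a_1b_0\,\frac{(p+1)!\,j!}{(j+p+2)!}=a_2,\qquad
a_1b_q\,(-1)^l\binom{p+1}{l}\frac{(j+l)!}{q!}=a_3(l,q),\qquad
a_3(l,0)=a_4(l).
\]
Summing over $p$, $j$ and $k$ proves \eqref{cdf}.\hfill$\square$

\end{document}
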